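# Near-Optimal Coverage Control With Heterogeneous Sensors and One Broadcast per Node

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the deployment of $N$ sensor nodes among polygonal obstacles so as to maximize the joint probability of detecting events at finitely many weighted locations. Gradient schemes for this problem reach stationary points, and general submodular methods guarantee a fraction $1-1/e$ of the optimum. We prove that, for every fixed $\varepsilon>0$, a fraction $1-\varepsilon$ of the global optimum can be attained in polynomial time, even if all sensors are different and their ranges differ by arbitrary factors. We assume that the rescaled sensing functions are Lipschitz up to their cutoffs and decay faster than an inverse square, with uniform constants, and that a bounded number of boundary edges lie within the longest sensing length of any point. The sensing condition admits exponential sensors with arbitrary amplitudes, decay rates and cutoffs. Unless P = NP, neither the Lipschitz condition nor the bound on edges can be dropped. When the environment is public and the sensing functions are private, one broadcast per node suffices. In the worst case, for large $N$, every protocol with the same guarantee requires all but an $O(\sqrt\varepsilon)$ fraction of the nodes to broadcast, even if communication is event-driven.**

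***Index Terms*—Approximation algorithms, cooperative control, coverage control, event-driven communication, sensor networks.**

## I. Introduction

A team of mobile sensors should reach a good configuration while communicating as little as possible. Zhong and Cassandras [1] addressed the second requirement by letting a node transmit only when the other nodes' estimate of its state becomes too inaccurate. They applied this scheme to the coverage problem of [2], in which each node has its own distance-dependent detection probability and the team maximizes the probability that some node detects an event (see also [3]). Their theorems establish asymptotic stationarity. They do not say how good the resulting deployment is, and the coverage objective has many local optima.

The quality of the deployment has since been studied extensively. Boosting functions help a team leave a local optimum [4]. For identical sensors, submodularity shows that greedy placement attains a fraction $1-1/e$ of the optimum, and curvature improves this bound on particular instances [5], [6]. Heterogeneous teams are considered in [7], and the fraction $1-1/e$ is available for them through [8]. Constant-factor guarantees for related coverage objectives appear in [9], [10]. These results leave a basic question open: can a team efficiently come arbitrarily close to the *global* optimum, and how much must it communicate to do so?

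For congruent disks with perfect detection, approximation schemes follow from the shifting technique [11], [12]. Local search gives such a scheme when a prescribed number of disks is chosen from a given collection [13]. Neither method handles a prescribed inventory of sensors with widely different ranges.

To see the difficulty, take one long-range and $m$ short-range perfect sensors. One cluster has $m$ points of weight 1. A second has total weight $(1-\delta)m$, spread over points of weight at most $\delta$. There are also $m$ isolated points of weight $\delta$. The long-range sensor can cover either cluster, while a short-range sensor covers one point. Sending the former to the first cluster and the latter to the isolated points gives $(1+\delta)m$. No relocation of fewer than $\delta m$ nodes improves this value, although $(2-\delta)m$ is attainable.

In this paper, we give a polynomial-time approximation scheme for heterogeneous probabilistic sensors with line-of-sight obstruction. It requires uniform regularity of the rescaled sensing functions and a local bound on the number of boundary edges, but no bound on the ratio of ranges. To our knowledge, such a scheme is new even for perfect disks of prescribed, unequal radii without obstacles. We also show that one broadcast per node is sufficient and essentially necessary when only the sensing functions are private.

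The overall plan of the algorithm comes from the approximation scheme of Adjiashvili, Baggio and Zenklusen for firefighting on trees [14]. From it we take the reduction to logarithmically many budget constraints, greedy pruning, enumeration over heavy parts of a tree, and the use of a sparse linear programming solution. The nested grids are those of [15]. In firefighting, a chosen vertex protects its whole subtree. A sensor covers only part of a grid cell, with a position-dependent probability, and may overlap sensors at arbitrarily many scales. Our main new step (Lemma 7) shows that a near-optimal solution needs only a constant number of sensors along each chain of nested cells. This allows the interaction between parts of the tree to be described by constant-size labels.

Section II describes the framework. The approximation scheme is presented in Section III, and its communication cost is studied in Section IV. In Section V we show that two of the assumptions cannot be dropped, and we conclude in Section VI.

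## II. Coverage Control Framework

The mission space $\Omega\subset\mathbb R^2$ is a compact polygonal region, equal to the closure of its interior, whose holes are obstacles. We say that $x$ *sees* $s$ if the segment joining them lies in $\Omega$. Events occur on a finite set $X\subset\Omega$ with weights $R(x)\ge0$, and we write $R(Y)=\sum_{x\in X\cap Y}R(x)$. Continuous event densities are discussed at the end of Section III.

Node $i$ has a *sensing length* $\rho_i>0$ and a cutoff $D_i\in[\rho_i,\infty]$. From position $s$ it detects an event at $x$ with probability

$$p_i(x,s)=\begin{cases}q_i(\|x-s\|/\rho_i)&\text{if } \|x-s\|\le D_i \text{ and } x \text{ sees } s\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

As in [1], the objective is

$$H(\mathbf s)=\sum_{x\in X}R(x)\,M\big(P(x,\mathbf s)\big),\qquad P(x,\mathbf s)=1-\prod_{i=1}^N\big[1-p_i(x,s_i)\big].\tag{2}$$

The choice $M(P)=P$ gives the joint detection probability, while a strictly concave $M$ rewards balanced coverage. Let $H^*=\sup_{\mathbf s\in\Omega^N}H(\mathbf s)$ and $\rho=\max_i\rho_i$. Our assumptions involve two parameters, $\Lambda\ge1$ and $h$.

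*Assumption 1:* Each $q_i:[0,\infty)\to[0,1]$ is nonincreasing and satisfies the following:

(a) $q_i(1)\ge1/\Lambda$, and $q_i(t)\le\Lambda t^{-2-1/\Lambda}$ for $1\le t\le D_i/\rho_i$.

(b) $q_i$ is $\Lambda$-Lipschitz.

A jump at the cutoff is allowed. The function $e^{-\lambda_i\|x-s\|}$, cut off at $D_i$, satisfies this assumption with $\rho_i=\min\{D_i,1/\lambda_i\}$ and $\Lambda=3$. This includes perfect disks ($\lambda_i=0$) and exponential sensors without a cutoff. Arbitrary amplitudes are added in Theorem 2.

*Assumption 2:* $M$ is concave, nondecreasing and $\Lambda$-Lipschitz, with $M(0)=0$ and $M(1)=1$.

*Assumption 3:* Every disk of radius $\rho$ meets at most $h$ edges of the boundary of $\Omega$.

Any fixed mission space satisfies Assumption 3. So do arbitrarily large spaces whose obstacles have bounded local complexity.

All numerical data are rational. We assume that $q_i$ can be evaluated to any fixed precision, and $M$ exactly at rational arguments, in polynomial time. Output coordinates may be algebraic numbers. A *constant* is a quantity depending only on $\varepsilon,\Lambda,h$.

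We call a function $a:X\to[0,1]$ a *footprint*. For a multiset $A$ of footprints, set

$$F_x(A)=M\Big(1-\prod_{a\in A}[1-a(x)]\Big),\qquad F(A)=\sum_xR(x)F_x(A).$$

Each $F_x$ is a concave nondecreasing function of a monotone submodular function. It is therefore monotone, submodular and subadditive.

If a random submultiset $B$ contains each element of $A$ with probability at least $\theta$, then, whatever the correlations,

$$\mathbb E F_x(B)\ge\theta F_x(A).\tag{3}$$

Indeed, order $A$ and assign to each element its marginal value over its predecessors. These values sum to $F_x(A)$, and by submodularity their sum over $B$ is at most $F_x(B)$. Concavity and $M(1)=1$ also give

$$1-F_x(A\cup\{a\})\le[1-a(x)]\,[1-F_x(A)].\tag{4}$$

## III. Approximation Analysis

*Theorem 1:* Fix $\varepsilon>0$, $\Lambda$ and $h$. There is a deterministic polynomial-time algorithm which, for every instance satisfying Assumptions 1–3, returns $\mathbf s\in\Omega^N$ with $H(\mathbf s)\ge(1-\varepsilon)H^*$.

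The proof occupies Sections III-A to III-E. We take $\ell=1/\varepsilon$ to be an integer, at least 20, and obtain the factor $1-16\varepsilon$. Rescaling $\varepsilon$ gives the theorem.

### A. Rounding the Sensing Functions

*Lemma 1:* Let $0<r\le\rho$. For every square $Q$ of side $r/2$ there are at most $\gamma=(h+1)^2$ points of $\Omega$, called *guards*, such that each $x\in Q\cap\Omega$ sees a guard within distance $r$.

*Proof:* Enclose $Q$ in an open disk of diameter $r$. The lines through the edges meeting this disk divide it into at most $\gamma$ open convex pieces, each inside or outside $\Omega$. Every point of $Q\cap\Omega$ lies in the closure of an inside piece. Choose one point from each inside piece. ■

A team is in *normal form* if node $i$ has detection probability

$$\bar p_i(x,s)=g_i(\|x-s\|/r_i)\,\mathbf 1[x\text{ sees }s],\qquad r_i\le t_0\rho,\tag{5}$$

where $t_0$ is a constant and $g_i$ belongs to a fixed collection of $T$ *shapes*. Each shape is a nonincreasing rational step function that is positive at $1/t_0$ and zero on $(1,\infty)$. The collection depends only on $\varepsilon,\Lambda,h$.

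*Lemma 2:* One can compute a team in normal form with $\bar p_i\le p_i$ whose optimal value $F^*$ satisfies $F^*\ge(1-2\varepsilon)H^*$.

*Proof:* For integers $t_0,n\ge2$ chosen below, put $r_i=\min\{D_i,t_0\rho_i\}$. On $((k-1)/n,k/n]$, $k=1,\dots,n$, let $g_i$ be a nonnegative multiple of $1/n$ between $q_i(kr_i/(n\rho_i))-2/n$ and $q_i(kr_i/(n\rho_i))$. Taking running minima makes $g_i$ nonincreasing and preserves these bounds. Set $g_i(0)=g_i(1/n)$.

Fix a deployment $\mathbf s$ and let $e_i(x)=p_i(x,s_i)-\bar p_i(x,s_i)\ge0$. Within distance $r_i$ of $s_i$, this error is at most $(\Lambda t_0+2)/n$. Beyond that distance it vanishes unless $r_i=t_0\rho_i$, in which case Assumption 1(a) bounds it. Tile the plane by squares $Q$ of side $\rho_i/2$, and let $e_i(Q)$ be the largest error on $X\cap Q$, or zero if this set is empty. Summing over annuli,

$$\sum_Qe_i(Q)=O\big(\Lambda t_0^3/n+\Lambda^2t_0^{-1/\Lambda}\big).$$

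Choose $t_0$ and then $n$ so that this sum is at most $\varepsilon^3/(2\gamma\Lambda^2)$ and $(\Lambda t_0+2)/n\le1/(2\Lambda)$. Then $\bar p_i\ge1/(2\Lambda)$ at visible points within distance $\rho_i$, and the team is in normal form.

Now let the nodes move independently. Node $i$ moves to each guard of each $Q$ with probability $2\Lambda^2e_i(Q)/\varepsilon^2$, and otherwise stays at $s_i$. Its total probability of moving is at most $\varepsilon$. Let $O$ consist of the rounded footprints at $\mathbf s$, and $E$ of the movers' rounded footprints at their new positions. Node $i$ contributes to $E$ an expected detection probability of at least $\Lambda e_i(x)/\varepsilon^2$ at $x$.

Fix $x$, and put $y=1-F_x(O)$ and $\Delta=M(P(x,\mathbf s))-F_x(O)$. Then $0\le\Delta\le\min\{y,\Lambda\sum_ie_i(x)\}$. By (4) and independence,

$$\mathbb E F_x(O\cup E)\ge F_x(O)+y\big(1-e^{-\Delta/\varepsilon^2}\big).$$

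If $y\ge\varepsilon$, the last term is at least $y(1-e^{-\Delta/(y\varepsilon)})\ge(1-e^{-1/\varepsilon})\Delta\ge(1-\varepsilon)\Delta$. If $y<\varepsilon$, then $F_x(O)>1-\varepsilon$. In both cases, $\mathbb EF_x(O\cup E)\ge(1-\varepsilon)M(P(x,\mathbf s))$.

By submodularity, deleting the movers' old footprints from $O\cup E$ costs no more than deleting them from $O$. By (3), the expected cost is at most $\varepsilon F(O)\le\varepsilon H(\mathbf s)$. What remains is a deployment of the rounded team, so $F^*\ge(1-2\varepsilon)H(\mathbf s)$. ■

The rest of the proof of Theorem 1 uses only the normal form and Assumptions 2 and 3.

*Lemma 3:* (a) The distinct footprints $\bar p_i(\cdot,s)$ can be listed in polynomial time, each with a position realizing it.

(b) Fix a constant $\eta>0$. For any $Y\subseteq X$, one can compute in polynomial time a constant-size set of representatives such that every listed footprint differs from some representative on a subset of $Y$ of weight at most $\eta R(Y)$.

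*Proof:* Only a constant number of edges come within distance $2t_0\rho$ of a given $x$. Hence, for each shape, the value of (5) as a function of $(s,r_i)\in\mathbb R^2\times(0,t_0\rho]$ is determined by the signs of a constant number of polynomials of constant degree. A family of $O(m)$ such polynomials in three variables has $O(m^3)$ sign patterns, and in fixed dimension a point realizing each pattern can be found in polynomial time [16]. Fixing $r_i$ proves (a). Letting it vary shows that the footprints have $O(m^3)$ restrictions to any $m$ points.

For (b), we use Dudley's sampling argument [17]. Greedily select a maximal family of footprints, any two of which differ on a subset of $Y$ of weight greater than $\eta R(Y)$. Suppose it has $k\ge2$ members, and sample $m=\lceil(2/\eta)\ln k\rceil$ points of $Y$ in proportion to their weights. The probability that two members agree on the sample is at most $\binom k2e^{-\eta m}<1$. Thus $k=O(m^3)$, which bounds $k$ by a constant. Maximality gives the required property. ■

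### B. Confining Nodes to Cells

Let $Z=\ell+1$ and choose a shift $u\in\{0,\dots,\ell-1\}$. The *cells of level* $j\in\mathbb Z$ are the half-open squares formed by the horizontal and vertical lines with coordinates $Z^j(m+u/\ell)$, $m\in\mathbb Z$. These grids are nested, because $Z(m+u/\ell)=Zm+u+u/\ell$. The level of node $i$ is the least $j$ such that $Z^j\ge\ell r_i$.

A *placement* is a triple $(i,s,Q)$, where $s\in\Omega$ and $Q$ is a cell of the level of node $i$. Its footprint is $\bar p_i(x,s)\mathbf 1[x\in Q]$. We discard placements whose cells miss $X$, and identify those with the same node, cell and unrestricted footprint $\bar p_i(\cdot,s)$. By Lemma 3, polynomially many remain.

*Lemma 4:* For some shift there is a multiset $O$, with at most one placement per node, such that $F(O)\ge(1-2\varepsilon)F^*$.

*Proof:* Take an optimal deployment and give each node the cell containing it. At level $j$, the lines of all shifts together have spacing $Z^j/\ell$. Hence a point within distance $r_i$ of $s_i$ lies outside the cell of $s_i$ for at most two shifts. Choose the shift uniformly and apply (3), at each $x$, to the footprints positive there. ■

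The algorithm tries every shift. We analyze one given by Lemma 4.

A cell $Q$ of the level of node $i$ has side less than $Z\ell r_i$, so it is covered by a constant number of squares of side $r_i/(2t_0)$. Put $\lceil\ln(1/\varepsilon)/g_i(1/t_0)\rceil$ copies of node $i$ at each of their guards. By (4), this gives a multiset $S(i,Q)$ of placements $(i,\cdot,Q)$ such that

$$|S(i,Q)|\le\sigma,\qquad F_x(S(i,Q))\ge1-\varepsilon\quad\text{for all }x\in X\cap Q,\tag{6}$$

where $\sigma$ is a constant. We say that $S(i,Q)$ *saturates* $Q$.

To account for copies, group nodes with the same shape into a *class*. Within each class, assign *ranks* $1,2,\dots$ in order of nonincreasing $r_i$. A placement inherits the class and rank of its node. Let $n_{c,k}(A)$ count the placements in $A$ of class $c$ and rank at most $k$. The *load* of $A$ is $\max_{c,k}n_{c,k}(A)/k$.

*Lemma 5:* (a) A multiset $A$ of load at most 1 yields a deployment of value at least $F(A)$.

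(b) If $A$ has load at most $\theta$, where $\theta\ge1$, then some submultiset has load at most 1 and value at least $F(A)/\theta$.

*Proof:* Sort the placements of each class by rank. In (a), the $j$th has rank at least $j$. Send the node of rank $j$ to its position; since the shape is nonincreasing, the footprint can only increase. Place unused nodes anywhere.

For (b), draw $U$ uniformly from $[0,1)$ and keep the $j$th placement if $[(j-1)/\theta,j/\theta)$ meets $U+\mathbb Z$. Each is kept with probability $1/\theta$. Those of rank at most $k$ have their intervals in $[0,k)$, so at most $k$ are kept. Apply (3). ■

### C. Discarding Event Locations

The total event weight may be much larger than $F^*$. We next remove this disparity.

*Lemma 6:* Let $c_0=2\sigma\ell$. In polynomial time one can find $X'\subseteq X$ with $R(X')\le c_0F^*$ such that some multiset with at most one placement per node has value at least $(1-3\varepsilon)F^*$ on $X'$.

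*Proof:* Let $v_i(Q)$ be the largest value of a single placement $(i,\cdot,Q)$. By (6) and subadditivity, $R(Q)\le2\sigma v_i(Q)$.

Process the nodes in order of nonincreasing $r_i$. Node $i$ considers the cells of its level that meet $X$ and are not contained in a previously claimed cell. It claims the $\ell$ cells with the largest $v_i$, or all of them if there are fewer. Denote them by $Q_{i1},Q_{i2},\dots$, and let $a_{ij}$ attain $v_i(Q_{ij})$. All claimed cells are pairwise disjoint. Let $X'$ consist of the event locations in them.

For fixed $j$, the placements $a_{ij}$ use different nodes and have disjoint supports. Thus $\sum_iv_i(Q_{ij})\le F^*$, and $R(X')\le2\sigma\ell F^*$.

Take $O$ from Lemma 4. Let $O_1$ consist of its placements whose cells are contained in claimed cells, and denote the others by $o_i$, $i\in I$. For $i\in I$, the cell of $o_i$ was available to node $i$ and was not chosen. Hence node $i$ claimed $\ell$ cells, and $v_i(Q_{ij})\ge F(\{o_i\})$ for every $j$. Put $A_j=O_1\cup\{a_{ij}:i\in I\}$. By monotonicity and disjointness,

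$$F(A_j)\ge F(O_1)+\sum_{i\in I}\Big[v_i(Q_{ij})-\sum_{x\in X\cap Q_{ij}}R(x)F_x(O_1)\Big].$$

Over all $j$, the subtracted terms sum to at most $F(O_1)\le F^*$. Averaging and using subadditivity, we find $j$ with $F(A_j)\ge F(O)-\varepsilon F^*$. All footprints in $A_j$ vanish outside $X'$. ■

From now on, $X$ stands for $X'$ and $F$ is summed over this set. The number $F^*$ retains its meaning, and $W=R(X)\le c_0F^*$. If $W=0$, the algorithm returns any deployment for this shift, so we assume $W>0$.

### D. Bounding the Overlap Between Scales

The *depth* of a multiset of placements is the maximum, over $x\in X$, of the number whose cells contain $x$. Let $\mathcal G=\{\lceil(1+\varepsilon)^j\rceil:j\ge0\}\cap[1,N]$.

*Lemma 7:* There are a constant $K$ and a multiset $A^*$ of load at most 1 and depth at most $K$, with all ranks in $\mathcal G$, such that $F(A^*)\ge(1-11\varepsilon)F^*$.

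*Proof:* Start with the multiset from Lemma 6. Replace each rank $k$ by the largest $k'\in\mathcal G$ not exceeding it. Keep the class and position, and use the cell of the new level that contains the old cell. No footprint decreases, and $k<(1+\varepsilon)k'$. The resulting multiset $A$ has load at most $1+\varepsilon$ and value at least $(1-3\varepsilon)F^*$.

Set

$$\pi=\frac{\varepsilon}{3\sigma T},\qquad K_0=\Big\lceil\frac{\ln(1/\varepsilon)}{\pi}\Big\rceil,\qquad K=(1+\sigma)K_0.$$

Order $A$ by nonincreasing level. Keep a placement if fewer than $K_0$ of its predecessors have cells containing its cell, and call the result $A_0$. Since the grids are nested, for every $x$ this keeps exactly the first $K_0$ placements whose cells contain $x$, or all of them if there are fewer.

Mark each placement $(i,s,Q)$ of $A_0$ independently with probability $\pi$, and add $S(i,Q)$ for each marked one. The resulting multiset $A_1$ has depth at most $K$.

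If no placement whose cell contains $x$ was deleted, then $F_x(A_1)\ge F_x(A)$. Otherwise, $K_0$ such placements were kept. With probability at least $1-\varepsilon$, one of them is marked, and then $F_x(A_1)\ge1-\varepsilon\ge(1-\varepsilon)F_x(A)$. Consequently,

$$\mathbb E\sum_xR(x)\big[F_x(A)-F_x(A_1)\big]_+\le2\varepsilon F(A).$$

By Markov's inequality, $F(A_1)\ge(1-6\varepsilon)F(A)$ with probability at least $2/3$.

To control the load, recall the maximal ergodic inequality: nonnegative i.i.d. variables $\xi_j$ satisfy

$$\Pr\Big[\sup_m \frac{\xi_1+\dots+\xi_m}{m}>t\Big]\le\frac{\mathbb E\xi_1}{t}.$$

Apply it to the marks in each class, ordered by rank, with $t=\varepsilon/\sigma$. With probability at least $1-T\pi\sigma/\varepsilon=2/3$, every initial segment of $m$ placements in every class has at most $\varepsilon m/\sigma$ marks. Each mark adds at most $\sigma$ placements of the same class and rank, so the load of $A_1$ is then at most $(1+\varepsilon)^2$.

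Both events occur for some outcome. Lemma 5(b) now gives $A^*$, since $(1-3\varepsilon)(1-6\varepsilon)(1+\varepsilon)^{-2}\ge1-11\varepsilon$. ■

### E. Optimization Over the Cell Tree

We now consider only placements with ranks in $\mathcal G$. Load at most 1 is then equivalent to the $d=T|\mathcal G|=O(\log(N+1))$ constraints $n_{c,k}\le k$, $k\in\mathcal G$.

Form a tree whose vertices are a root, the cells that meet $X$ at the levels of the nodes, and the points of $X$ as leaves, ordered by inclusion. Insert auxiliary vertices so that each vertex has at most two children. The tree has polynomial size. A placement *sits at* its cell, so none sits at a leaf.

*1) Clusters:* Put $\mu=\varepsilon W/(c_0d)$, so that $d\mu\le\varepsilon F^*$. Working upward from the leaves, *cut* a vertex if the leaves reachable downward from it without meeting a previously cut vertex have total weight greater than $\mu$. A leaf is reachable from itself. Fewer than $W/\mu$ vertices are cut. Then also cut the root and all lowest common ancestors of cut vertices, for a total of at most $2W/\mu+1$.

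A *cluster* is either a single cut vertex or a connected component of the uncut vertices. There are $O(d)$ clusters. Unless a cluster is a single cut leaf, its own leaves have total weight at most $\mu$. Moreover, at most one cut vertex is a child of a given component, since otherwise the component would contain a lowest common ancestor of two cut vertices.

Let $X_C$ be the leaves in cluster $C$, and $Y_C$ the leaves below $C$ that do not belong to it. The *spine* of $C$ consists of its vertices that have a leaf of $Y_C$ below them. The spine is a path, possibly empty, and every spine vertex has all of $Y_C$ below it. A placement sitting in $C$ off the spine vanishes outside $X_C$.

*2) Plans:* Apply Lemma 3(b) to each nonempty $Y_C$, with $\eta=\varepsilon/(c_0K)$. Give each placement on the spine of $C$ a fixed *label*, consisting of its class and a representative of its footprint. On $Y_C$, the two footprints differ on weight at most $\eta R(Y_C)$; the restriction to the placement's cell has no effect there.

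A *plan* specifies a multiset $L_C$ of labels for each cluster, empty if $Y_C$ is empty, such that

$$\sum_{C:\,x\in Y_C}|L_C|\le K\qquad\text{for every }x\in X.\tag{7}$$

Each cluster has a constant number of choices. There are therefore $2^{O(d)}=(N+1)^{O(1)}$ plans, and the algorithm tries them all.

Fix a plan. A *configuration* of $C$ is a multiset $B$ of placements sitting in $C$, of depth at most $K$, whose spine placements have labels exactly $L_C$. Let $E_x$ be the multiset of representatives in all $L_{C'}$ with $x\in Y_{C'}$, and define

$$V_C(B)=\sum_{x\in X_C}R(x)F_x(B\cup E_x).$$

Choose any configuration $B_C$ for each cluster and put $A=\bigcup_CB_C$. For $x\in X_C$, we have $F_x(A)=F_x(B_C\cup E_x)$ unless a spine placement of some $C'$ with $x\in Y_{C'}$ differs from its representative at $x$. By (7),

$$\Big|F(A)-\sum_CV_C(B_C)\Big|\le\eta\sum_C|L_C|R(Y_C)\le\eta KW\le\varepsilon F^*.\tag{8}$$

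*3) A linear program:* Discard the plan if some cluster has no configuration. Otherwise, introduce a variable $y_{C,B}\ge0$ for each configuration, and solve

$$\begin{aligned}\max\ &\sum_{C,B}y_{C,B}V_C(B)\\ \text{subject to }\ &\sum_By_{C,B}=1\quad\text{for all }C,\\ &\sum_{C,B}y_{C,B}\,n_{c,k}(B)\le k\quad\text{for all }c\text{ and }k\in\mathcal G.\end{aligned}\tag{9}$$

To separate over the dual, we must maximize $V_C(B)-\sum_{c,k}\lambda_{c,k}n_{c,k}(B)$ for given multipliers $\lambda_{c,k}$. The second term charges a fixed price for each placement, so dynamic programming on $C$ applies. The state at a vertex is the multiset of placements chosen at its proper ancestors in $C$. At that vertex we enumerate further placements, keeping the total at most $K$, pay their prices, and optimize the children in $C$ independently. At the lowest spine vertex we require the accumulated labels to equal $L_C$. At a leaf we collect its term of $V_C$.

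Since $K$ is constant, this takes polynomial time. It also decides whether a configuration exists. By the equivalence of separation and optimization [18, Ch. 6], we can in polynomial time either find that (9) is infeasible or obtain an optimal solution with polynomial support. Solving again on that support gives a basic optimal solution.

*4) Rounding:* In a basic solution, the number of positive variables is at most the number of clusters plus $d$. Hence at most $d$ clusters are *split* among several configurations. Every other cluster keeps its unique configuration.

For a split cluster $C$, regard the elements of $L_C$ as slots. Each configuration in the support assigns one spine placement to each slot. For each slot, select the placement of largest rank among these, and let $B_C$ consist of the selected placements alone. This is a configuration, since it has labels $L_C$ and at most $K$ elements.

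All candidates for a slot have the same class. Therefore $n_{c,k}(B_C)\le n_{c,k}(B)$ for every $B$ in the support and all $c,k$. It follows that $A=\bigcup_CB_C$ has load at most 1. A split cluster is not a single leaf, so its values $V_C$ lie in $[0,\mu]$. Rounding thus reduces the objective of (9) by at most $d\mu\le\varepsilon F^*$.

*Proof of Theorem 1:* The spine placements of $A^*$ from Lemma 7 define a plan, and the restrictions of $A^*$ to the clusters form a feasible solution of (9). By (8), the optimum of this program is at least $(1-12\varepsilon)F^*$. Rounding and a second application of (8) give a multiset $A$ of load at most 1 with $F(A)\ge(1-14\varepsilon)F^*$.

Select the multiset of largest value over all shifts and plans, and convert it into a deployment by Lemma 5(a). Restoring the discarded events and the original sensing functions cannot reduce its value. By Lemma 2, this value is at least $(1-16\varepsilon)H^*$. ■

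### F. Arbitrarily Weak Sensors and Continuous Densities

Assumption 1(a) requires a constant detection probability near each node. For the joint detection objective, this requirement can be removed.

*Theorem 2:* If $M(P)=P$, Theorem 1 remains true when each $p_i$ is multiplied by an arbitrary rational amplitude $\kappa_i\in(0,1]$. In particular, under Assumption 3, it applies to all sensors $\kappa_ie^{-\lambda_i\|x-s\|}$ with cutoffs $D_i$.

*Proof:* In the proof of Lemma 2, both the rounding error of node $i$ and its footprint after moving are multiplied by $\kappa_i$. The same moving probabilities therefore work. We may thus use the functions $\kappa_i\bar p_i$, whose optimal value we again denote by $F^*$.

Put $\zeta=\varepsilon^2/(2T)$ and call a node *weak* if $\kappa_i<\varepsilon\zeta$. Round the other amplitudes down to multiples of $\varepsilon^2\zeta$, retaining at least a fraction $1-\varepsilon$ of each. For each shape $g$, list the weak nodes by nonincreasing range. Divide the list into consecutive bundles, numbered $1,2,\dots$, each of total amplitude in $[\zeta,(1+\varepsilon)\zeta]$, except possibly for a lighter last bundle.

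Try every $j\in\{1,\dots,\ell\}$. Call the nodes in bundles numbered below $j$ *free*. Put each at its best individual position, and let $V$ be the sum of these individual values. Replace each full bundle numbered at least $j$ by one node with shape $(1-\varepsilon)\zeta g$ and the smallest range in the bundle. Placing the members together realizes at least this footprint, because $1-e^{-\zeta g}\ge(1-\varepsilon)\zeta g$. The merged and non-weak nodes form a team in normal form, with new constants. Apply Sections III-B to III-E to this team.

By (3), for some $j$, deleting all bundles numbered $j$ from an optimal deployment leaves value at least $(1-\varepsilon)F^*$. Hence $V+V'\ge(1-\varepsilon)F^*$, where $V'$ is the value in that deployment of the non-weak nodes and the bundles numbered above $j$.

Simulate each such bundle by the merged node of its predecessor, placed independently at the position of member $i$ with probability $\kappa_i/((1+\varepsilon)\zeta)$, and anywhere otherwise. Its expected footprint is at least $1-2\varepsilon$ times the joint detection probability of the bundle. Since $M$ is linear, the expected value equals the value of the expected footprints. Likewise, scaling all footprints by $1-2\varepsilon$ has the same effect as deleting them independently with probability $2\varepsilon$. By (3), the reduced team has optimum at least $(1-2\varepsilon)V'$.

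Finally, the free nodes have total amplitude at most $\varepsilon$. At every $x$, their joint detection probability $P_1$ is at most $\varepsilon$ and at least $1-\varepsilon$ times the sum of their footprints. If the other nodes give $P_2$, the total is $P_1+(1-P_1)P_2\ge P_1+(1-\varepsilon)P_2$. The combined deployment therefore has value at least $(1-O(\varepsilon))(V+V')$. Select the best $j$ and rescale $\varepsilon$. ■

If events follow a probability density, it can be replaced by a sample, at the cost of an additive error. Rounding each $p_i$ to multiples of $\beta/(\Lambda N)$ changes $M(P)$ by at most $\beta$. Each superlevel set of the rounded function is determined by polynomially many inequalities of bounded degree in $x$ and $\mathbf s$, so these sets have polynomial VC dimension [19]. Apply the uniform law of large numbers at levels spaced by $\beta$. A sample of size polynomial in $N$, the number of edges, $1/\beta$ and $\log(1/\delta)$ then approximates every $H(\mathbf s)$ within $O(\beta)$, with probability at least $1-\delta$. On this event, a $(1-\varepsilon)$-optimal deployment for the sample has true value at least $(1-\varepsilon)H^*-O(\beta)$.

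## IV. Communication Cost

Suppose that $\Omega,X,R,M$ and the parameters $\varepsilon,\Lambda,h$ are public, while each node knows only its own sensing function. A protocol runs in time slots. In each slot, a node decides whether and what to broadcast, using its private information, shared random bits and the past transcript. Messages may have any length, and their senders and times are observed. Silence is free, so this model includes event-driven signaling. At the end, each node chooses its position from the information it has.

*Theorem 3:* (a) Under the assumptions of Theorem 1 or 2, a fraction $1-\varepsilon$ of the optimum is attained with one broadcast per node and polynomial local computation.

(b) Let $0<\varepsilon<1$, let $J=\lceil\varepsilon^{-1/2}\rceil$, and let $N$ be a multiple of $J$. Suppose a protocol guarantees $\mathbb EH\ge(1-\varepsilon)H^*$ for perfect disk sensors in a square, with $M(P)=P$. Then, on some instance, the expected number of nodes that broadcast is at least $(1-16\sqrt\varepsilon)N-O_\varepsilon(\sqrt N)$.

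*Proof:* For (a), each node broadcasts its shape $g_i$, its range $r_i$ and, if applicable, $\kappa_i$. All nodes then run the same deterministic algorithm.

For (b), give each node an independent uniform *kind* $j\in\{1,\dots,J\}$ and radius $(3N)^j$. Create $N/J$ sites of each kind. A site of kind $j$ consists of $N$ collinear points of weight $1/N$, spaced $3(3N)^{j-1}$ apart. A node of kind at least $j$ can cover the site, while a smaller node covers at most one of its points. Place the sites so far apart that a node can *visit*, meaning detect a point of, at most one.

A site is *served* if a node of at least its kind visits it, and *matched* if a node of exactly its kind does. Let $U$ count the unserved sites and $G$ the matched ones. Then $H\le N-U+1$. The number of nodes of each kind has mean $N/J$ and variance at most $N/J$, so $\mathbb EH^*\ge N-\sqrt{NJ}$. Consequently,

$$\mathbb EU\le\varepsilon N+\sqrt{NJ}+1.\tag{10}$$

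Choose one serving node for each served site, and sum the excess of the node's kind over the site's kind. This sum is at least $N-U-G$. It is at most the sum of all node kinds, minus the sum of all site kinds, plus $JU$. Taking expectations gives

$$\mathbb E(N-G)\le(J+1)\,\mathbb EU.\tag{11}$$

Fix the random bits. The inputs producing a given transcript form a product $S_1\times\dots\times S_N$, since consistency with the transcript is a separate condition for each node. Call node $i$ *ambiguous* if $|S_i|\ge2$, and let $A$ count the ambiguous nodes. With the other kinds fixed, all kinds for which node $i$ stays silent produce the same transcript. Thus at most one kind makes it both silent and unambiguous. If $b$ is the expected number of broadcasting nodes, then

$$\mathbb EA\ge N-b-N/J.\tag{12}$$

Given the random bits and the transcript, the kinds are independent and uniform on the sets $S_i$. The unambiguous nodes match a fixed set of $k\le N-A$ sites. An ambiguous node $i$ matches any other site $z$ with probability $\pi_{iz}\le1/2$. Write $m_z=\sum_i\pi_{iz}$, so that $\sum_zm_z\le A$. Since $1-\pi\ge4^{-\pi}$ on $[0,1/2]$, site $z$ is matched with probability at most $1-4^{-m_z}\le\frac25(1+m_z)$. The conditional expectation of $G$ is therefore at most

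$$k+\tfrac25(N-k)+\tfrac25A\le N-A/5.$$

Combining this with (10)–(12),

$$b\ge N-N/J-5(J+1)\big(\varepsilon N+\sqrt{NJ}+1\big).$$

Finally, $1/J\le\sqrt\varepsilon$ and $J+1\le3/\sqrt\varepsilon$, and some input attains at least the average. ■

## V. Necessity of the Lipschitz and Obstacle Conditions

*Theorem 4:* Let $M(P)=P$.

(a) Without Assumption 1(b), there is $\varepsilon_0>0$ such that attaining $(1-\varepsilon_0)H^*$ is NP-hard, even in a square and with $\Lambda$ fixed.

(b) Without Assumption 3, attaining $(1-1/e+\delta)H^*$ is NP-hard for every $\delta\in(0,1/e)$, even for identical perfect disk sensors.

*Proof:* (a) For formulas with at most three literals per clause and five occurrences per variable, it is NP-hard to distinguish satisfiability from the case in which every assignment violates a fixed positive fraction of the clauses [20]. Replace each variable by one copy per occurrence and join the copies by a cycle of implications. This preserves a constant gap. Each variable now occurs three times, with both signs.

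Create one node for each of the $N$ clauses. Node $i$ detects with probability 1 up to distance $a_i=1+i/(10N)$, with probability $1/2$ from there up to $b_i=10-i/(100N)$, and not beyond. Assumption 1(a) holds with $\rho_i=1$, $D_i=b_i$ and $\Lambda=1000$.

Represent an occurrence in clause $i$ by a cross of four unit-weight points: a *pair* $z\pm(0,a_i)$ and two *tips* $z\pm(b_i,0)$. Arrange the three crosses of a variable in a horizontal row, with neighbors sharing a tip and the occurrence of the minority sign in the middle. Put different rows far apart.

A disk of radius 10 meets at most three columns of a row. It cannot contain two complete pairs, since $\sqrt{19.98^2+2^2}>20$. Thus a node detects at most four points, and it detects two with probability 1 only if they form a pair. Its individual value is therefore either 3 or at most $5/2$. Value 3 requires a pair detected with probability 1, together with both tips of the same cross. For node $j$ and a cross of clause $i$, this forces $a_j\ge a_i$ and $b_j\ge b_i$, so $j=i$. Call such a node *exact*.

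If the formula is satisfiable, putting each node at the center of the cross of a true literal gives $H=3N$. In any deployment, let $u$ count the inexact nodes and $v$ the tips shared by two exact nodes. Subadditivity gives $H\le3N-u/2-v/4$. Removing the inexact nodes and one node for each shared tip leaves consistent literals. Hence some assignment violates at most $u+v\le4(3N-H)$ clauses, which proves (a).

(b) Choosing $N$ sets from a collection so as to cover the most elements is NP-hard to approximate within $1-1/e+\delta/2$ [20]. Represent each set by a *set point*, and each element by $m=\lceil4N/\delta\rceil$ unit-weight event points. Choose the points so that no three are collinear, and so that three lines joining distinct event points to set points can meet only at a set point. Integer coordinates of polynomial size suffice: choose the set points first and add points one at a time, each avoiding polynomially many lines.

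Inside a large square, surround each event point by a polygonal wall of diameter $\tau$. Leave slits of angular width at most $\tau$ toward the set points whose sets contain its element. Give all nodes a range exceeding the diameter of the square. The relevant nonzero distances and angles are bounded below in terms of the integer coordinates, so we can choose $\tau$, with polynomially many bits, small enough for the following to hold. Each set point sees exactly the copies of its elements. A position seeing three event points is close to three of the lines, and hence so close to a set point that it sees only copies of that set's elements.

Thus $H^*$ is at least $m$ times the optimal number of covered elements, while a deployment of value $H$ yields $N$ sets covering at least $(H-2N)/m$ elements. Since $2N/m\le\delta/2$, this proves (b). ■

## VI. Conclusion

We have shown that the factor $1-1/e$ is not a barrier for joint-detection coverage with regular sensing functions and locally bounded obstacle complexity. Under these conditions, an arbitrarily heterogeneous team can approach the global optimum in polynomial time. When the environment is public, this takes one broadcast per node, and event-driven silence can save only an $O(\sqrt\varepsilon)$ fraction of these broadcasts in the worst case for large teams.

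The degree of the polynomial grows rapidly with $1/\varepsilon$, $\Lambda$ and $h$, so the algorithm establishes what is attainable and is not a practical replacement for gradient methods. We have also not modeled travel costs or connectivity constraints. Whether the same guarantee holds for deployments that must remain connected, or for sensing functions with heavier tails, remains open.
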